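# Minimax Power of Switchback Experiments: Fisher's Null Can Be Cheaper to Test Than Neyman's

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bojinov, Simchi-Levi, and Zhao derived the minimax regular switchback design and paired it with tests of Fisher's sharp null and Neyman's null of zero average effect. We study how much of their experimental horizon can be saved. We consider bounded outcomes, a known carryover order $m$, one-sided alternatives, fixed error rates below one half, and long horizons. The worst-case horizon needed to detect a small average effect is then proportional to a detection constant, which is at least $16m$ for their tests.

For Fisher's null, the best constant over all tests and all designs, including outcome-adaptive ones, is exactly $4(m+1)$. A non-adaptive design with a finite-sample valid randomization test attains it. On their own design, a new statistic brings the constant down to $\pi^2m$, while every test of Neyman's null needs at least $32m/3$. Over all designs, Neyman's null needs strictly more than $4(m+1)$ when $m\ge1$ and the outcomes obey a root-mean-square bound below their uniform bound. Finally, for an explicit family of carryover patterns with $\ell$ active lags, the constant is $4\ell$ for Fisher's null and of order $\ell^2$ for Neyman's.

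## 1. Introduction

A firm that plans a switchback experiment must decide how long to run it. Bojinov, Simchi-Levi, and Zhao (2023), henceforth BSZ, give a model-free basis for this decision. They assume bounded outcomes and a carryover effect lasting $m$ periods. Among *regular* designs, which flip independent coins at fixed times, they minimize the worst-case variance of the Horvitz–Thompson estimator. They then propose an exact test of Fisher's null and a conservative test of Neyman's null, and recommend choosing the horizon from the power of these tests.

This leaves two questions. The first is how much shorter the experiment could be with an arbitrary design and an arbitrary test. The second arises from their simulations, in which the exact test rejects slightly more often than the conservative one. That difference might reflect only a loose variance bound, or one hypothesis might be intrinsically more expensive to test.

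Later work addresses neighboring questions. Hu (2026) keeps the Horvitz–Thompson estimator and lowers its worst-case mean squared error by at least 32% with random run lengths. Liu and Zhong (2026) construct conditional randomization tests for regular designs and approximate their power under an autoregressive model. Kandiros, Harshaw, and Sävje (2026) and Karwa and Airoldi (2026) bound minimax estimation rates under network interference. Without interference, Ding (2017) shows that Neyman's usual test can be more powerful than Fisher's, and Wu and Ding (2021) obtain validity for both nulls by studentizing. To our knowledge, neither the minimax power of a switchback experiment nor a minimax separation between the two nulls was known.

**Main Contributions.** We measure a procedure by its detection constant $\kappa$, defined in Section 2.3. The required horizon is proportional to $\kappa$. Table 1 summarizes the results.

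First, we find the exact asymptotic constant for Fisher's null. Compared with BSZ, it cuts the worst-case horizon by one half when $m=1$ and by almost three quarters when $m$ is large. No adaptive design does better.

Second, we give a statistic that saves up to 38% of the worst-case horizon without changing their design. This saving is best possible when the uniform bound is large relative to the root-mean-square bound.

Third, we separate the two nulls in three settings. In the last of them the ratio of the constants is unbounded. Without carryover, both constants equal 4.

**Table 1.** Asymptotic detection constants for $m\ge1$. Outcomes are bounded by $B$ and have root mean square at most $\sigma\le B$. The case $\sigma=B$ is the model of BSZ.

| Procedure | Fisher's null | Neyman's null |
|---|---|---|
| BSZ design and tests | at least $16m$ | at least $16m$ |
| BSZ design, best test | at most $\pi^2m$, tight as $B/\sigma\to\infty$ | between $32m/3$ and $16m$ |
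| Best design and test | exactly $4(m+1)$ | more than $4(m+1)$ if $\sigma<B$ |
| Best design and test, with the $\ell$ lags of Theorem 4 | exactly $4\ell$ | between $(\ell-2)^2+4$ and $8\ell^2$ |

**Roadmap.** Section 2 sets up the problem. Section 3 presents the optimal design and test. Section 4 treats the design of BSZ, Section 5 treats Neyman's null over all designs, and Section 6 discusses limitations. The E-Companion contains the proofs.

## 2. Notations, Assumptions, and Detectable Effects

### 2.1. Windows and Potential Outcomes

One unit receives assignments $W_t\in\{0,1\}$ for $t\in[T]=\{1,\dots,T\}$. The potential outcomes $Y_t(\boldsymbol w)$ are fixed, and we call their collection a *schedule*. We observe $Y_t^{\mathsf{obs}}=Y_t(\boldsymbol W)$. Let $N=T-m$.

**Assumption 1 (Carryover).** There is a known lag set $\mathcal L\subseteq\{0,\dots,m\}$ with exactly one element in each residue class modulo $\ell=|\mathcal L|$. The outcome $Y_t(\boldsymbol w)$ depends only on the assignments in the *window* $\{t-x:x\in\mathcal L\}\cap[T]$.

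The main case is *full carryover*, where $\mathcal L=\{0,\dots,m\}$ and $\ell=m+1$. It is equivalent to Assumptions 1 and 2 of BSZ. Other lag sets are needed only in Section 5.2.

For $t>m$, let $a_t$ and $b_t$ be the outcomes when the window is entirely treated and entirely untreated. Call any other window *mixed*. Let $c_t$ be the largest absolute outcome under a mixed window, or zero if there is none.

**Assumption 2 (Outcome Scale).** For constants $0<\sigma\le B$, all outcomes lie in $[-B,B]$, and each of $\sum_{t>m}a_t^2$, $\sum_{t>m}b_t^2$, and $\sum_{t>m}c_t^2$ is at most $N\sigma^2$.

When $\sigma=B$ the second condition is automatic, and this is Assumption 3 of BSZ.

### 2.2. The Two Null Hypotheses

The average effect is $\tau=N^{-1}\sum_{t>m}(a_t-b_t)$. Fisher's and Neyman's nulls are

$$H_{\mathsf F}:\ Y_t(\boldsymbol w)\text{ does not depend on }\boldsymbol w\text{ for any }t>m,\qquad\qquad H_{\mathsf N}:\ \tau=0 .$$

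### 2.3. Evaluation of Experiments: the Detection Constant

A design chooses $W_t$ from a random seed and the outcomes observed before $t$. A test may use the seed and all the data.

Fix $\alpha,\beta\in(0,1/2)$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$ and $z=z_\alpha+z_\beta$. An effect size $\delta>0$ is *detectable* against a null $H$ if some design and test have both of the following properties, over schedules satisfying Assumptions 1 and 2:

- The rejection probability is at most $\alpha$ whenever $H$ holds.
- The rejection probability is at least $1-\beta$ whenever $\tau\ge\delta$.

Let $\Delta_{\mathsf F}$ and $\Delta_{\mathsf N}$ be the infima of the detectable sizes. The detection constants are

$$\kappa_{\mathsf F}=\frac{N\Delta_{\mathsf F}^2}{\sigma^2z^2},\qquad \kappa_{\mathsf N}=\frac{N\Delta_{\mathsf N}^2}{\sigma^2z^2}.$$

Detecting a small effect $\delta$ thus takes about $\kappa\sigma^2z^2/\delta^2$ periods. The two problems have the same alternative, and $\kappa_{\mathsf F}\le\kappa_{\mathsf N}$. Unless stated otherwise, limits are taken as $T\to\infty$ with everything else fixed.

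**Example 1 (The Benchmark).** Take full carryover with $m\ge1$ and the optimal design of BSZ. Let $a_t=\sigma$, and let every other outcome be $\sigma-\delta$, with $\delta$ of order $N^{-1/2}$. By their Lemma 2 and Theorem 3, the Horvitz–Thompson estimator and its randomization distribution are asymptotically normal with variance $(16+o(1))m\sigma^2/N$. Their variance estimator is asymptotic to the same quantity. The one-sided versions of both of their tests therefore have constant at least $16m$.

## 3. Design of Switchback Experiments for Minimax Power

Under full carryover, a natural idea is to flip one coin for every $m+1$ periods and keep only the last outcome of each block. No coin is wasted, but an effect confined to the other periods is never seen. Shifting the blocks at random removes this bias. However, each shift costs time, and infrequent shifts produce a large variance when the effect is periodic.

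Our observation is that a test of Fisher's null can tolerate this extra variance. It is absent under the null, so it is itself evidence of an effect.

### 3.1. A Two-Part Randomization Test

**Algorithm 1.** The inputs are scores $Z_1,\dots,Z_n$ and an integer $d\ge1$.

1. Set $L=2d+\lceil n^{1/3}\rceil$. Cut $[n]$ into consecutive *segments* $S_1,\dots,S_J$ of length $L$, the last possibly shorter.
2. Define $X(Z)=\sum_kZ_k$ and $Q(Z)=\sum_j\big(\sum_{k\in S_j}Z_k\big)^2$.
3. With independent fair signs $\epsilon_k$, let $\epsilon Z=(\epsilon_kZ_k)_k$. Compute
$$p_1=\Pr\nolimits_\epsilon\big(X(\epsilon Z)\ge X(Z)\big),\qquad p_2=\Pr\nolimits_\epsilon\big(Q(\epsilon Z)\ge Q(Z)\big).$$
4. Reject if $p_1\le\alpha-\alpha/L$ or $p_2\le\alpha/L$.

Adding a second statistic at a vanishing level follows the power enhancement principle of Fan, Liao, and Yao (2015). Here it lets us guarantee power without bounding the variance of $X$ under the alternative.

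**Lemma 1.** If $Z$ and $\epsilon Z$ have the same distribution, Algorithm 1 rejects with probability at most $\alpha$. Alternatively, let $n\to\infty$ with $d$ fixed, and suppose that:

- (a) $|Z_k|\le C$ for a constant $C$.
- (b) The score vectors of any two non-adjacent segments are independent. The vectors of all segments become mutually independent after the first $d$ and last $d$ scores of each are deleted.
- (c) $\limsup n^{-1}\sum_k\mathbb E[Z_k^2]\le\sigma^2$.
- (d) $\liminf n^{-1/2}\sum_k\mathbb E[Z_k]>\sigma z$.

Then the lower limit of the rejection probability exceeds $1-\beta$.

### 3.2. Shifted-Block Experiments

Let $n=\lceil N/\ell\rceil$ and $d=\lceil(m+1)/\ell\rceil$, so $d=1$ under full carryover. *Group* $k\in[n]$ consists of periods $m+(k-1)\ell+1,\dots,m+k\ell$. Arrange the groups into the segments of Algorithm 1.

**Definition 1 (Shifted-Block Experiment).** Make the following draws independently.

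1. For each segment $j$, draw $U_j$ uniformly from $[\ell]$. The *focal period* of group $k\in S_j$ is $t_k=m+(k-1)\ell+U_j$.
2. At each boundary between segments, flip a fair coin. Drop either the last $d$ groups before the boundary or the first $d$ groups after it (all of them, if fewer remain). Let $I_k$ indicate that group $k$ is retained.
3. Draw a fair sign $s_k$ for each group. If $I_k=1$ and $t_k\le T$, assign $(1+s_k)/2$ throughout the window of $t_k$.

All other periods receive control. The scores are $Z_k=I_ks_kY^{\mathsf{obs}}_{t_k}/\mathbb E[I_k]$, with $Z_k=0$ if $t_k>T$.

The retained windows are disjoint. Within a segment, focal periods are congruent modulo $\ell$, while distinct lags are not. Across segments, retained focal periods are at least $d\ell+1>m$ apart.

Focal observations come from the literature on conditional randomization tests (Athey, Eckles, and Imbens 2018; Liu and Zhong 2026). Randomized partitions are used by Ugander and Yin (2023) and Hu (2026).

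**Theorem 1 (Optimal Design and Test).** Under Assumptions 1 and 2,
$$\kappa_{\mathsf F}/(4\ell)\to1 .$$
Under full carryover, this also holds when $m$ varies with $T$ and $T/(m+1)\to\infty$. The shifted-block experiment with Algorithm 1 attains the limit and uses neither $\sigma$ nor $B$. At every $T$, it rejects with probability at most $\alpha$ if $a_t=b_t$ for all $t>m$, and hence under $H_{\mathsf F}$.

**Example 2 (A Periodic Effect).** Let $m=1$ with full carryover, let $N$ be even, and let $a_t=-b_t=(-1)^t\sigma$. All nonzero scores in a segment have the same sign, which is determined by $U_j$. The variance of $X$ is of order $nL$ rather than $n$. But $Q$ is also of order $nL$, while its randomization mean is of order $n$. Algorithm 1 therefore rejects with probability tending to one. Since $\tau=0$, this rejection is correct for $H_{\mathsf F}$ and would be an error for $H_{\mathsf N}$.

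## 4. Testing under the Optimal Regular Design

Assume full carryover with $m\ge1$ and $T=nm$. *Epoch* $k$ consists of periods $(k-1)m+1,\dots,km$. The optimal design of BSZ assigns $(1+s_k)/2$ throughout epoch $k$, where $s_2,\dots,s_{n-1}$ are independent fair signs, $s_1=s_2$, and $s_n=s_{n-1}$. Write $\kappa^*_{\mathsf F}$ and $\kappa^*_{\mathsf N}$ for the detection constants when this design is imposed and only the test is free.

Let $\bar Y_k$ be the average observed outcome in epoch $k$ for $3\le k\le n-1$, and set $\bar Y_k=0$ otherwise. For an integer $d\ge1$ and $2\le k\le n-1$, define

$$Z_k=s_k\sum_{j\in\mathbb Z}\gamma_j\bar Y_{k+j},\qquad \gamma_j=\frac{2(-1)^{j-1}}{\pi(2j-1)}\Big(1-\frac{|2j-1|}{2d}\Big)^+ . \tag{1}$$

Coin $k$ affects only epochs $k$ and $k+1$. The other terms in (1) have mean zero and reduce the worst-case variance.

**Theorem 2 (Tests on the Regular Design).** Under full carryover with $m\ge1$ and Assumption 2, let $q=2\Phi(B/\sigma)-1$. As $n\to\infty$,

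$$q^2\pi^2m\le\liminf\kappa^*_{\mathsf F}\le\limsup\kappa^*_{\mathsf F}\le\pi^2m<\tfrac{32}{3}m\le\liminf\kappa^*_{\mathsf N}\le\limsup\kappa^*_{\mathsf N}\le16m .$$

Algorithm 1 with the scores (1) has finite-sample level $\alpha$ under $H_{\mathsf F}$ and asymptotic constant at most $\pi^2m(1-\frac1{2d})^{-2}$.

The separation holds in particular for $\sigma=B$, that is, for the design and the model of BSZ. The proof of the bound $32m/3$ uses only null schedules with $a_t=b_t$. It therefore also applies to the null of no total effect studied by Liu and Zhong (2026). The advantage of Fisher's null on this design comes from what it says about mixed windows, whose outcomes the Horvitz–Thompson estimator discards.

## 5. Testing the Average Effect under Arbitrary Designs

### 5.1. Full Carryover

Example 2 shows that our optimal test is not valid for Neyman's null. When $\sigma<B$, no other design or test can add this guarantee for free. Let $\mathrm{Si}(\pi)=\int_0^\pi x^{-1}\sin x\,dx=1.8519\ldots$

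**Theorem 3 (Strict Separation).** Assume full carryover and Assumption 2. If $m=0$, then $\kappa_{\mathsf N}\to4$. If $m\ge1$ and $\sigma<B$, then
$$\liminf\kappa_{\mathsf N}>4(m+1).$$
Moreover, for $m\ge1$,
$$\liminf_{B/\sigma\to\infty}\ \liminf_{T\to\infty}\kappa_{\mathsf N}\ \ge\ \frac{2\pi}{\mathrm{Si}(\pi)}\cot\frac{\pi}{4(m+1)} .$$

The last bound is asymptotic to about $4.32(m+1)$ for large $m$.

### 5.2. Sparse Carryover

The gap can be much larger when the carryover combines a run of recent lags with a run of seasonal lags.

**Theorem 4 (Quadratic Separation).** For an integer $r\ge1$, let
$$\mathcal L=\{2i:0\le i\le r\}\cup\{1+2rj:0\le j\le r\},\qquad \ell=2r+2,\qquad m=2r^2+1 .$$
This lag set satisfies the residue condition of Assumption 1. Under Assumptions 1 and 2, for every $\sigma\le B$,
$$\kappa_{\mathsf F}\to4\ell,\qquad (\ell-2)^2+4\le\liminf\kappa_{\mathsf N}\le\limsup\kappa_{\mathsf N}\le8\ell^2 .$$

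By Chebyshev's inequality, an estimator with worst-case mean squared error $R$ gives $\Delta_{\mathsf N}\le(\alpha^{-1/2}+\beta^{-1/2})\sqrt R$. So at long horizons, every design and estimator in this example has worst-case root mean squared error at least of order $\sigma\ell/\sqrt T$. Yet a randomization test detects every average effect above a constant times $\sigma\sqrt{\ell/T}$.

## 6. Implications, Limitations, and Concluding Remarks

A power analysis for a switchback experiment should begin with the choice of null. For showing that an intervention has some effect, $4(m+1)$ is the best worst-case constant, and adaptivity cannot lower it. An experiment already run with the design of BSZ can be analyzed with the scores (1). Certifying a nonzero average effect is a different task and can take longer.

The results have three limitations. First, the power statements are asymptotic and one-sided, and we have not evaluated short horizons. Second, the optimality is worst-case. The shifted-block test reads one outcome per group, so it can lose to averaging when outcomes are mostly independent noise. Third, we do not find the exact value of $\kappa_{\mathsf N}$. In particular, under full carryover with $m\ge1$ and $\sigma=B$, we do not know whether it exceeds $4(m+1)$.

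# E-Companion

Write $[x]_B$ for $x$ clipped to $[-B,B]$ and $G$ for a standard normal variable. Integrals over frequencies, and spectral densities, refer to the measure $d\omega/(2\pi)$ on $[-\pi,\pi]$. In all lower-bound constructions, $Y_t=0$ for $t\le m$.

## EC.1. Theorems Used

Besides the Lindeberg central limit theorem, we use four standard facts.

- **Berry–Esseen.** If $|x_k|\le C$ and $V=\sum x_k^2>0$, the tail probabilities of $\sum\epsilon_kx_k/\sqrt V$ are within $C/\sqrt V$ of the normal ones.
- **Fejér.** Fejér means do not increase the supremum norm. A sum of $n$ consecutive terms of a stationary sequence with continuous spectral density $f$ has variance $nf(0)+o(n)$.
- **Ergodicity.** A stationary Gaussian sequence with a spectral density is ergodic.
- **Gaussian Poincaré inequality.** If $\boldsymbol x$ is Gaussian with covariance $\Sigma$ and $F$ is Lipschitz, then $\mathsf{Var}(F(\boldsymbol x))\le\|\Sigma\|_{\mathrm{op}}\mathbb E\|\nabla F(\boldsymbol x)\|^2$.

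The lower bounds use Le Cam's method of averaging over random schedules. As in Kandiros, Harshaw, and Sävje (2026), they exploit outcomes that cannot be observed together. If a random schedule leaves the required class with probability $x$, the corresponding error guarantee weakens by at most $x$. We record three routine tools.

**Lemma EC.1.** Suppose $P_n'\ll P_n$, and that $R_n=dP_n'/dP_n$ satisfies $\log R_n\Rightarrow\mathcal N(-h^2/2,h^2)$ under $P_n$, with $h>0$. If tests $\phi_n$ have upper limiting Type I and Type II errors at most $\alpha',\beta'\in(0,1)$, then $h\ge z_{\alpha'}+z_{\beta'}$.

*Proof.* For $c>0$ we have $(1-\phi_n)R_n+c\phi_n\ge\min(R_n,c)$. Take $c=\exp(hz_{\alpha'}-h^2/2)$, integrate under $P_n$, and pass to the limit. This gives $\beta'+c\alpha'\ge\Phi(z_{\alpha'}-h)+c\alpha'$. ∎

A *hidden pair* with amplitude $A$ and rate $\theta$ is a random vector $(\xi(1),\xi(0))$. It equals $(A,-A)$ with probability $\theta$, and each of $(A,A)$ and $(-A,-A)$ with probability $(1-\theta)/2$.

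**Lemma EC.2.** Suppose a procedure reads, possibly adaptively, at most one entry of each of $n$ independent hidden pairs. Its data can be generated, without knowing $\theta$, from independent signs $\zeta_1,\dots,\zeta_n$ of mean $\theta$. If $n\to\infty$ and $n\theta^2\to h^2$, the log likelihood ratio of these signs against $\theta=0$ converges under $\theta=0$ to $\mathcal N(-h^2/2,h^2)$.

*Proof.* Both $\xi(1)/A$ and $-\xi(0)/A$ are signs of mean $\theta$. Answer a request for $\xi_k(1)$ by $A\zeta_k$, and a request for $\xi_k(0)$ by $-A\zeta_k$. The log likelihood ratio is $\sum_k\log(1+\theta\zeta_k)=\theta\sum_k\zeta_k-n\theta^2/2+O(n\theta^3)$. ∎

**Lemma EC.3.** A procedure adaptively reads coordinates of a $\mathcal N(\theta\mu,\Gamma)$ vector. Suppose that for every set $O$ it can read, $\Gamma_{OO}$ is invertible and $\mu_O^\top\Gamma_{OO}^{-1}\mu_O\le\Omega$. After one observation is added, the log likelihood ratio against $\theta=0$ is exactly $\mathcal N(-\theta^2\Omega/2,\theta^2\Omega)$ under $\theta=0$.

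*Proof.* Given the past, the $i$th coordinate read is normal, with the same variance under both laws. Let $e_i$ be its standardized innovation under $\theta=0$, and let $\theta x_i$ be the standardized difference of its conditional means. Then $x_i$ is predictable, and the log likelihood ratio is $\theta\sum x_ie_i-\theta^2\sum x_i^2/2$.

The Cholesky factorization of $\Gamma_{OO}$ gives $\sum x_i^2=\mu_O^\top\Gamma_{OO}^{-1}\mu_O$. Add a $\mathcal N(\theta x,1)$ observation, with $x$ chosen to bring this sum to $\Omega$. Successive conditioning then gives $\mathbb E\exp(y\sum x_ie_i)=\exp(y^2\Omega/2)$ for all real $y$. ∎

## EC.2. Proofs from Section 3

### EC.2.1. Proof of Lemma 1

Under sign symmetry, $p_1$ and $p_2$ are valid p-values conditional on $(|Z_k|)_k$. A union bound gives the level.

For the power, let $X_j=\sum_{k\in S_j}Z_k$, $M=\mathbb E[Q]$, and $V=\sum_kZ_k^2$. By (b), a sum of functions of single segments has variance at most three times the sum of their variances. Hence $\mathsf{Var}(V)\le3JC^4L^2=o(n^2)$, and (c) gives
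$$V\le\sigma^2n+o_P(n). \tag{2}$$
Pass to a subsequence that attains the lower limit of the power and on which $M/n$ converges in $[0,\infty]$.

*Case 1: $\lim M/n>\sigma^2$.* We have
$$\mathsf{Var}(Q)\le3\sum_j\mathbb E[X_j^4]\le3C^2L^2M=o(M^2),$$
so $Q/M\to1$ in probability. By (2), there is $c>0$ such that $Q-V\ge cn$ with probability tending to one. Given $Z$, the variable $Q(\epsilon Z)$ has mean $V$ and variance at most $2JL^2C^4$. On that event, Chebyshev's inequality gives
$$p_2\le 2JL^2C^4/(cn)^2=O(L/n)=o(1/L).$$
The power tends to one.

*Case 2: $\lim M/n\le\sigma^2$.* Write $X_j=X_j^\circ+R_j$, where $R_j$ collects the first $d$ and last $d$ scores of the segment. Then $|R_j|\le2dC$, so $\mathsf{Var}(\sum_jR_j)=O(J)=o(n)$.

The $X_j^\circ$ are independent and bounded by $CL=o(\sqrt n)$. They satisfy
$$\sum_j\mathsf{Var}(X_j^\circ)\le\big(\sqrt M+2dC\sqrt J\big)^2\le(\sigma^2+o(1))n .$$
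Along a further subsequence, $(X-\mathbb E[X])/\sqrt n\Rightarrow\varsigma G$ for some $\varsigma\in[0,\sigma]$. This follows from Lindeberg's theorem, or from Chebyshev's inequality if $\varsigma=0$.

By (d), choose $\eta>0$ with $\mathbb E[X]\ge\sigma(z+2\eta)\sqrt n$ eventually. Since $z_\beta>0$ and $\varsigma\le\sigma$, the event $X\ge\sigma(z_\alpha+\eta)\sqrt n$ has lower limiting probability at least $\Phi(z_\beta+\eta)>1-\beta$.

Work on this event. If $V\le\sqrt n$, then $p_1\le V/X^2=o(1)$. Otherwise, Berry–Esseen and (2) give
$$p_1\le1-\Phi(X/\sqrt V)+Cn^{-1/4}\le1-\Phi(z_\alpha+\eta)+o_P(1).$$
In both situations $p_1\le\alpha-\alpha/L$, outside an event of vanishing probability. ∎

### EC.2.2. Proof of Theorem 1

In both asymptotic regimes, $d$ is constant, $n\sim N/\ell\to\infty$, and $T/N\to1$.

*Level.* Suppose $a_t=b_t$ for all $t>m$. Given the shifts and the dropped groups, each $Z_k$ is a constant times $s_k$. Lemma 1 applies.

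*Upper bound.* Since $L>2d$, we have $\mathbb E[I_k]\in\{1,1/2\}$, so (a) holds with $C=2B$. The scores of a segment depend only on its shift, its signs, and the adjacent boundary coins. Those coins affect only its first and last $d$ scores, so (b) holds.

Each period $t>m$ is focal with probability $1/\ell$, and at most $2dJ$ groups have $\mathbb E[I_k]=1/2$. Therefore
$$\sum_k\mathbb E[Z_k]=\frac{N\tau}{2\ell},\qquad \sum_k\mathbb E[Z_k^2]\le\frac1\ell\sum_{t>m}\frac{a_t^2+b_t^2}2+2dJB^2\le(\sigma^2+o(1))n .$$
Fix $\eta>0$ and let $\delta=(1+\eta)\sigma z\sqrt{4\ell/N}$. Conditions (c) and (d) hold along every sequence of schedules with $\tau\ge\delta$. By Lemma 1, no such sequence has power below $1-\beta$ infinitely often. Thus $\delta$ is eventually detectable.

*Lower bound.* For $t>m$, the window of $t$ contains exactly one multiple of $\ell$, which we call $t^\dagger$. Give each multiple of $\ell$ in $[T]$ an independent hidden pair with amplitude $\sigma$ and rate $\theta$. Set
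$$Y_t(\boldsymbol w)=\xi_{t^\dagger}(w_{t^\dagger}).$$
Assumptions 1 and 2 hold, and $H_{\mathsf F}$ holds when $\theta=0$. Any design reads at most one entry of each pair.

Fix $0<h'<h<z$ and take $\theta=h\sqrt{\ell/N}$. Each pair serves at most $\ell$ periods, so
$$\mathbb E[\tau]=2\sigma\theta,\qquad \mathsf{Var}(\tau)\le4\sigma^2\theta\ell/N=o(\theta^2).$$
Hence $\tau\ge2\sigma h'\sqrt{\ell/N}$ with probability tending to one. Also, $\lfloor T/\ell\rfloor\theta^2\to h^2$. If this effect size were detectable along a subsequence, Lemmas EC.1 and EC.2 would give $h\ge z$, a contradiction. Let $h'\uparrow z$. ∎

## EC.3. Proof from Section 4

We prove the four bounds of Theorem 2 in turn. Under this design, outcomes in epoch $k\ge2$ depend only on $(s_{k-1},s_k)$.

### EC.3.1. Upper Bound for Fisher's Null

Under $H_{\mathsf F}$ the $\bar Y_k$ are constants, so the scores (1) are sign symmetric.

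In general, $Z_k$ is bounded and depends only on the $s_i$ with $|i-k|\le d$. This gives (a) and (b) of Lemma 1.

The function $\sum_j\gamma_je^{\mathrm i(2j-1)x}$ is a Fejér mean of $\operatorname{sign}(\cos x)$. Taking $x=\omega/2$ shows that $|\sum_j\gamma_je^{\mathrm ij\omega}|\le1$. By Parseval's identity and Jensen's inequality,
$$\sum_k\mathbb E[Z_k^2]\le\sum_i\mathbb E[\bar Y_i^2]\le\frac1m\sum_{t>m}\Big(\frac{a_t^2}4+\frac{b_t^2}4+\frac{c_t^2}2\Big)\le(n-1)\sigma^2 ,$$
which gives (c).

For $2\le k\le n-1$, we have $\mathbb E[s_k\bar Y_i]=0$ unless $k\in\{i-1,i\}$. Since $\gamma_0=\gamma_1=\frac2\pi(1-\frac1{2d})$,
$$\sum_k\mathbb E[Z_k]=\gamma_0\sum_{i=3}^{n-1}\mathbb E[(s_{i-1}+s_i)\bar Y_i]=\gamma_0\frac{(n-1)\tau}2+O(1).$$
The last equality holds because $s_{i-1}+s_i=0$ on mixed windows. Thus (d) holds when $\tau\ge(1+\eta)2\sigma z/(\gamma_0\sqrt n)$ for a fixed $\eta>0$. The asymptotic constant is at most $4m/\gamma_0^2$, which tends to $\pi^2m$ as $d\to\infty$.

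### EC.3.2. Lower Bound for Fisher's Null

Let $(u_k)$ be a centered stationary Gaussian sequence with spectral density $f(\omega)=\frac\pi2\sigma^2|\cos(\omega/2)|$. Its variance is $\sigma^2$. For $t$ in epoch $k\ge2$, set
$$Y_t(\boldsymbol w)=[u_k+\theta(w_{t-m}+w_t-1)]_B .$$
At $\theta=0$ this satisfies $H_{\mathsf F}$.

Let $\theta\ge0$ tend to zero. Since $\mathbb E([u_k]_B^2)<\sigma^2$, ergodicity shows that Assumption 2 holds with probability tending to one. Also $a_t-b_t\ge2\theta\,\mathbb 1\{|u_k|\le B-\theta\}$, so $\tau\ge2\theta(q-o_P(1))$.

The observations are a function of $s$ and $(u_k+\theta\mu_k)_{k=2}^n$, where $\mu_k=(s_{k-1}+s_k)/2$. Let $\Sigma$ be the covariance of $(u_k)_{k=2}^n$, and let $\hat s(\omega)=\sum_{k=1}^ns_ke^{\mathrm ik\omega}$. For every vector $x$, Parseval's identity and the Cauchy–Schwarz inequality give
$$(x^\top\mu)^2\le(x^\top\Sigma x)\int|\hat s(\omega)|^2\,\frac{\cos^2(\omega/2)}{f(\omega)} .$$
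Hence $\mu^\top\Sigma^{-1}\mu\le s^\top As$, where $A$ is the Toeplitz matrix with symbol $\frac2{\pi\sigma^2}|\cos(\omega/2)|$.

The matrix $A$ has bounded operator norm and diagonal entries $4/(\pi\sigma)^2$. Replacing $s_1$ and $s_n$ by zero changes $s^\top As$ by $O(\sqrt n)$. What remains is a quadratic form in independent signs, with variance at most $2\|A\|_F^2=O(n)$. Therefore $s^\top As/n\to4/(\pi\sigma)^2$ in probability.

Fix $\eta>0$ and $0<h<z$. Put $\Omega=(1+\eta)4n/(\pi\sigma)^2$ and $\theta=h/\sqrt\Omega$. Replacing $\mu$ by zero when $s^\top As>\Omega$ changes the law of the data by $o(1)$ in total variation. Apply Lemma EC.3 conditionally on $s$, and then Lemma EC.1. It follows that $2q(1-\eta)\theta$ is eventually undetectable. Letting $h\uparrow z$ and $\eta\downarrow0$ gives $\liminf\kappa^*_{\mathsf F}\ge q^2\pi^2m$.

### EC.3.3. Lower Bound for Neyman's Null

For each odd $k$ with $3\le k\le n-2$, draw an independent hidden pair with amplitude $\sigma$ and rate $\theta$. Set $(a_t,b_t)=(\xi_k(1),\xi_k(0))$ throughout epochs $k$ and $k+1$. All other outcomes, including those of mixed windows, are zero. At $\theta=0$ we have $a_t=b_t$ for all $t$.

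Only the entry selected by $s_k$ can be read. It is read unless $s_{k-1}=s_{k+1}=-s_k$. These exceptional events have probability $1/4$ and are independent, because the products $s_{i-1}s_i$ for $3\le i\le n-1$ are independent. So $(3/8+o_P(1))n$ pairs are read.

Take $\theta=h\sqrt{8/(3n)}$ with $0<h<z$. Lemma EC.2, applied conditionally on $s$ to the pairs that are read, gives the limit required in Lemma EC.1. Since $\tau=2\sigma\theta(1+o_P(1))$, letting $h\uparrow z$ gives $\liminf\kappa^*_{\mathsf N}\ge32m/3$.

### EC.3.4. Upper Bound for Neyman's Null

We use three results of BSZ on the Horvitz–Thompson estimator $\hat\tau$ under this design. It is unbiased (Proposition 1). Its variance is at most $8N^{-2}$ times the sum of the squared epoch totals of $a$ and of $b$ (Corollary 1). It is asymptotically normal when outcomes are bounded and $N\mathsf{Var}(\hat\tau)$ stays away from zero (Theorem 3).

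By Cauchy–Schwarz, $\mathsf{Var}(\hat\tau)\le16m\sigma^2/N$. Fix $\eta>0$ and reject when $\hat\tau>4\sigma(z_\alpha+\eta)\sqrt{m/N}$. Along any sequence of schedules, every subsequential limit of $\sqrt N(\hat\tau-\tau)$ is a centered, possibly degenerate, normal with variance at most $16m\sigma^2$. So the test eventually has level $\alpha$ and detects $4\sigma(z+2\eta)\sqrt{m/N}$. ∎

The same test shows that $\limsup\kappa_{\mathsf N}\le16m$ for every lag set in $\{0,\dots,m\}$, $m\ge1$. If $m$ does not divide $T$, discard the last incomplete epoch. This changes $\tau$ by only $O(1/N)$.

## EC.4. Proofs from Section 5

### EC.4.1. A Trigonometric Polynomial

The polynomial below is the classical Rogosinski kernel. The extremal problem behind it was studied by Taikov (1965). We include the computation for completeness.

**Lemma EC.4.** Let $m\ge1$ and $\ell=m+1$. There is a real even trigonometric polynomial $P$ of degree $m$ with $\int|P|=1$ and
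$$\Lambda:=P(0)\ge\frac{\pi}{2\,\mathrm{Si}(\pi)}\cot\frac\pi{4\ell}>\ell .$$

*Proof.* Let $P_0(\omega)=\sum_{|j|\le m}\cos(\frac{\pi j}{2\ell})e^{\mathrm ij\omega}$. The Dirichlet kernel formula gives $P_0(0)=\cot\frac\pi{4\ell}$.

By Poisson summation, $P_0$ is the $2\pi$-periodization of the Fourier transform of $\cos(\frac{\pi t}{2\ell})\mathbb 1\{|t|\le\ell\}$. That transform is $\ell F(\ell\omega)$, where
$$F(y)=\cos y\,\Big(\frac1{\pi/2-y}+\frac1{\pi/2+y}\Big).$$
The Lebesgue integral of $|F|$ over $|y|\le\pi/2$ is $2\,\mathrm{Si}(\pi)$. Each of the two tails contributes
$$\int_0^\infty|\sin x|\Big(\frac1x-\frac1{x+\pi}\Big)dx=\mathrm{Si}(\pi).$$
Hence $\int|P_0|\le2\,\mathrm{Si}(\pi)/\pi$. Take $P=P_0/\int|P_0|$.

The resulting bound on $\Lambda/\ell$ is $2y\cot y/\mathrm{Si}(\pi)$ at $y=\pi/(4\ell)$. This decreases in $y$ and exceeds $1.02$ at $y=\pi/8$. ∎

### EC.4.2. Proof of Theorem 3

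For $m=0$, use an independent fair sign $s_t$ in every period. The statistic $\sum_ts_tY_t^{\mathsf{obs}}$ has independent bounded terms, mean $N\tau/2$, and variance at most $N\sigma^2$. The argument of EC.3.4 gives $\limsup\kappa_{\mathsf N}\le4$, and Theorem 1 gives the reverse bound.

Now let $m\ge1$, and take $P$ and $\Lambda$ from Lemma EC.4. Fix $\lambda\in(0,1)$ and define
$$\rho=\frac{(1-\lambda)\sigma^2}{B^2},\qquad \nu^2=\frac{\lambda\sigma^2}{1-\rho},\qquad p=\Pr(\nu|G|>B),\qquad \varepsilon=\Big(\frac p{1-\lambda}\Big)^{1/3}.$$
We show that there are $C,\varepsilon_0>0$, depending only on $\alpha$ and $\beta$, such that
$$\liminf\kappa_{\mathsf N}\ge4\{\ell+\lambda(\Lambda-\ell)\}(1-C\varepsilon)^2\quad\text{whenever }\varepsilon\le\varepsilon_0. \tag{3}$$

This implies the theorem. If $\sigma<B$, then $\nu^2\le\lambda\sigma^2/(1-\sigma^2/B^2)$. Since $p\le2\exp(-B^2/(2\nu^2))$, we have $\varepsilon=o(\lambda)$ as $\lambda\downarrow0$. The bound (3) therefore exceeds $4\ell$ for small $\lambda$. For the last claim, fix $\lambda$ and let $B/\sigma\to\infty$, so that $\varepsilon\to0$. Then let $\lambda\uparrow1$.

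**Step 1: A family of random schedules $\Pi_\theta$.** Let $n_1=\lfloor\rho N/\ell\rfloor$. Starting at period $m+1$, lay down groups $0,1,\dots,n_1$ of $\ell$ consecutive periods each. The remaining $N_2\sim(1-\rho)N$ periods form the *Gaussian zone*.

For $t$ in group $k$, set $Y_t(\boldsymbol w)=\xi_k(w_{t^\dagger})$, where $t^\dagger$ now denotes the first period of the group. This period lies in the window of $t$. The two entries of $\xi_0$ are independent and uniform on $[-B,B)$. For $k\ge1$, the $\xi_k$ are independent hidden pairs with amplitude $B$ and rate $\theta B\ell$.

Independently of these, let $u$ and $v$ be independent centered stationary Gaussian sequences with spectral densities $\nu^2\max(P,0)$ and $\nu^2\max(-P,0)$. Let $\Sigma_u$ be the covariance of $u$ on the Gaussian zone, and let $g=\Sigma_u\boldsymbol 1$. On that zone, set
$$\tilde a=u+v+\theta g,\qquad \tilde b=u-v-\theta g,\qquad a_t=[\tilde a_t]_B,\qquad b_t=[\tilde b_t]_B .$$
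Mixed windows in the zone have outcome zero.

Define $\Omega_1=n_1B^2\ell^2$, $\Omega_2=\boldsymbol 1^\top\Sigma_u\boldsymbol 1$, and $\Omega=\Omega_1+\Omega_2$. By the choice of $\rho$ and Fejér's theorem,
$$\Omega_1\sim(1-\lambda)\ell\sigma^2N,\qquad \Omega_2\sim\lambda\Lambda\sigma^2N .$$
We compare $\theta=0$ with $\theta=h/\sqrt\Omega$ for a fixed $h>0$. Since $\|\Sigma_u\|_{\mathrm{op}}$ is bounded, $\theta\|g\|_2=O(1)$.

By ergodicity, the mean squares of $a$, $b$, and $c$ are at most $\rho B^2+(1-\rho)\mathbb E([\nu G]_B^2)+o_P(1)$. The constant here is strictly below $\sigma^2$. So Assumption 2 holds with probability tending to one.

**Step 2: Information.** Let the experimenter read $\tilde a_t$ or $\tilde b_t$ in place of its clipped value. If both $\tilde a_t$ and $\tilde b_{t'}$ are read, their windows are disjoint, so $|t-t'|>m$. Their covariance is $\nu^2$ times the Fourier coefficient of $P$ at $t-t'$, which is zero.

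Thus the covariance $\Gamma_{OO}$ of any readable set is block diagonal, with one block for each arm. Each block is positive definite, because $u\pm v$ has spectral density $\nu^2|P|$, which is positive almost everywhere.

Block diagonality implies that $\mu_O^\top\Gamma_{OO}^{-1}\mu_O$ is the same for $\mu=(g,-g)$ as for $\mu=(g,g)$. The vector $(g,g)$ is the covariance of $(\tilde a,\tilde b)$ with $\sum_tu_t$. The quadratic form is therefore the variance of a linear projection of $\sum_tu_t$, and it is at most $\Omega_2$.

Apply Lemma EC.2 to groups $1,\dots,n_1$, noting that $n_1(\theta B\ell)^2=\theta^2\Omega_1$. Conditionally on the earlier data, apply Lemma EC.3 to the Gaussian zone. For every design, the data are thus generated from an experiment whose log likelihood ratio converges under $\Pi_0$ to $\mathcal N(-h^2/2,h^2)$.

**Step 3: Size of the effect.** Let $D=\sum(a_t-b_t)$, summed over the Gaussian zone. The function $\psi(x)=\mathbb E([\nu G+x]_B)$ is odd, has $\psi'(0)=1-p$, and has a bounded second derivative. Hence
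$$\mathbb E[D]=2\sum_t\psi(\theta g_t)=2(1-p)\theta\Omega_2+O(1),$$
and $\mathbb E[D]=0$ when $\theta=0$.

With $e(x)=x-[x]_B$, we can write
$$D=2\theta\Omega_2+2\sum v_t-\sum e(\tilde a_t)+\sum e(\tilde b_t).$$
Since $P(0)>0$, Fejér's theorem gives $\mathsf{Var}(\sum v_t)=o(N)$. Every Fourier coefficient of $P$ is at most one in absolute value, so $\sup|P|\le2m+1$. The Poincaré inequality gives
$$\mathsf{Var}\Big(\sum e(\tilde a_t)\Big)\le(2m+1)\nu^2\sum_t\Pr(|\tilde a_t|>B)=(2m+1)\nu^2\big(N_2p+O(\sqrt N)\big).$$
The same holds for $\tilde b$. Since $N_2\nu^2\sim\lambda\sigma^2N$, for large $N$,
$$\mathsf{Var}(D)\le8\ell\sigma^2pN\le8p\,\Omega . \tag{4}$$

The groups contribute $2\theta\Omega_1+o_P(\sqrt N)$ to $N\tau$. By (4) and Chebyshev's inequality, $|D-\mathbb E[D]|\le2\varepsilon\sqrt\Omega$ except with probability $2p/\varepsilon^2\le2\varepsilon$. So under $\Pi_\theta$ with $\theta=h/\sqrt\Omega$, with probability at least $1-2\varepsilon-o(1)$,
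$$\frac{N\tau}{2\sqrt\Omega}\ge(1-p)h-2\varepsilon . \tag{5}$$

**Step 4: Making Neyman's null hold exactly.** Under $\Pi_0$ the average effect is small but need not vanish. We correct it in a way that is hard to observe.

Draw the Gaussian zone and $\xi_0(1)$ as under $\Pi_0$. Let $\xi_0(0)\in[-B,B)$ and $R\in\mathbb Z$ be the unique solution of
$$D+\ell\{\xi_0(1)-\xi_0(0)\}+2B\ell R=0 .$$
Then $|R|\le|D|/(2B\ell)+1$, so $|R|\le n_1$ with probability tending to one. In that case, choose a uniformly random set $A\subseteq[n_1]$ of size $|R|$. Otherwise let $A=\emptyset$. Set $\xi_k=\operatorname{sign}(R)\,(B,-B)$ for $k\in A$, and give the other groups independent hidden pairs of rate zero. With probability tending to one, the resulting schedule satisfies Assumption 2 and has $\tau=0$.

Suppose we instead always took $A=\emptyset$. Given the Gaussian zone, each entry of $\xi_0$ is uniform. Only one entry is read, and it is chosen before any nonzero outcome is seen. The data would therefore have the same law as under $\Pi_0$.

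It remains to bound the effect of $A$. Condition on the Gaussian zone and on $\xi_0$, with $|R|\le n_1$. As in Lemma EC.2, the data are generated from signs $\zeta_k$, which now equal $\operatorname{sign}(R)$ on $A$ and are fair elsewhere. Let $A'$ be an independent copy of $A$. The chi-square divergence of these signs from fair signs is
$$\mathbb E\big[2^{|A\cap A'|}\big]-1=\mathbb E\Big[\sum_{S\subseteq A}\Pr(S\subseteq A')\Big]-1\le\Big(1+\frac{|R|}{n_1}\Big)^{|R|}-1\le e^{R^2/n_1}-1 .$$
Total variation is at most $\min(1,\frac12\sqrt{\chi^2})$, and hence at most $|R|/\sqrt{n_1}$. By (4),
$$\frac{\mathbb E|R|}{\sqrt{n_1}}\le\frac{\sqrt{\mathsf{Var}(D)}}{2\sqrt{\Omega_1}}+o(1)\le\sqrt{\frac{2p}{1-\lambda}}+o(1)\le2\varepsilon+o(1)$$
for $\varepsilon\le1$. Any level-$\alpha$ test of $H_{\mathsf N}$ therefore rejects under $\Pi_0$ with probability at most $\alpha+2\varepsilon+o(1)$.

**Step 5: Conclusion.** Let $\varepsilon$ be small. Suppose the effect size guaranteed by (5) is detectable along a subsequence. Steps 2–4 and Lemma EC.1 then give $h\ge z_{\alpha+2\varepsilon}+z_{\beta+2\varepsilon}$. Taking $h$ just below this value shows that
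$$\liminf\frac{N\Delta_{\mathsf N}}{2\sqrt\Omega}\ge(1-p)(z_{\alpha+2\varepsilon}+z_{\beta+2\varepsilon})-2\varepsilon\ge z(1-C\varepsilon).$$
The last step uses $p\le\varepsilon^3$ and the smoothness of normal quantiles. Since $\Omega\sim\{\ell+\lambda(\Lambda-\ell)\}\sigma^2N$, this proves (3). ∎

### EC.4.3. Proof of Theorem 4

The lags $2i$ cover the even residues modulo $\ell=2r+2$. The lags $1+2rj\equiv1-2j$ cover the odd residues. So the residue condition holds, and Theorem 1 gives $\kappa_{\mathsf F}\to4\ell$. The remark after EC.3.4 gives $\limsup\kappa_{\mathsf N}\le16m\le8\ell^2$.

For the lower bound, note that $rj-i$ takes every value in $\{0,\dots,r^2\}$ as $i$ and $j$ range over $\{0,\dots,r\}$. Every odd number from $1$ to $m$ is therefore a difference $(1+2rj)-2i$ of two lags. Consequently, any two periods after $m$ at an odd distance of at most $m$ have intersecting windows.

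Cut the periods after $m$ into $K=\lfloor N/(m+1)\rfloor$ stretches of even length $m+1$. Outcomes in leftover periods and under mixed windows are zero. Independently give each stretch two independent hidden pairs $\xi$ and $\xi'$, with amplitude $\sigma$ and rate $\theta$. Within the stretch, set
$$(a_t,b_t)=\begin{cases}(\xi(1),\,\xi'(0)),&t\text{ even},\\ (\xi'(1),\,\xi(0)),&t\text{ odd}.\end{cases}$$
Assumptions 1 and 2 hold.

Reading both entries of one pair would require an entirely treated window and an entirely untreated window at an odd distance of at most $m$. Such windows intersect, so no design can do this.

The total effect in a stretch is
$$\tfrac{m+1}2\{\xi(1)-\xi(0)+\xi'(1)-\xi'(0)\}.$$
Thus $\tau=0$ exactly when $\theta=0$. For $\theta=h/\sqrt{2K}$ with $0<h<z$, we have $\tau=2\sigma\theta(1+o_P(1))$. Apply Lemmas EC.1 and EC.2 to the $2K$ pairs and let $h\uparrow z$. This gives
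$$\liminf\kappa_{\mathsf N}\ge\lim\frac{4N}{2K}=2(m+1)=(\ell-2)^2+4 .$$
∎
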